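\documentclass[12pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\exn}{{\bf E}}
\newcommand{\pr}{{\bf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ind}{{\bf 1}}
\newcommand{\deq}{\stackrel{d}{=}}
\newcommand{\todi}{\stackrel{d}{\longrightarrow}}
\newcommand{\rto}{\rightsquigarrow}
\newcommand{\step}[1]{\medskip\noindent{\em #1}}

\newtheorem*{theo}{Theorem}
\newtheorem{lemo}{Lemma}

\title{On a freezing transition for the maximum of discretely sampled fractional Brownian motion with small Hurst parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the second order limit law of the maximum, jointly with its location, for the fractional Brownian motion $B^H$ sampled on an $n$-point grid in $[0,1]$ with a continuous positive density $\rho$, when $H\to0$, $n\to\infty$ and $H\ln n\to\theta\in[0,\infty]$. Once the leading normal term is removed, the limit is a Gumbel law shifted by the log-mass of a Gaussian multiplicative chaos weighted by $\rho^\kappa$. For $\theta<1/2$ the chaos is subcritical with parameter $2\sqrt\theta$, $\kappa=1$, and the norming constants are explicit. For $\theta\ge1/2$ the chaos is critical, $\kappa=e^{1/2-\theta}$, and the centring is defined through a median. For uniform grids and $\theta<1/2$, the Gumbel--normal approximation suggested by Borovkov and Zhitlukhin is correct to the second order if and only if $\theta=0$.
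\end{abstract}

\section{Introduction}

Denote by $B^H$ the fractional Brownian motion (fBM) with Hurst parameter $H$, that is, the continuous centred Gaussian process with $B^H_0=0$ and $\exn(B^H_t-B^H_s)^2=|t-s|^{2H}$. We study its maximum $\overline{B^{H,\tau}}$ over an $n$-point set $\tau\subset(0,1]$ when $H$ is small and $n$ is large.

For $H<1/2$, the function $(1-|t|^{2H})_+$ is convex on the positive half-line. It is therefore the correlation function of a stationary standard Gaussian process $\zeta^H$, and one can take $B^H_t=(\zeta^H_t-\zeta^H_0)/\sqrt2$ for $t\in[0,1]$. Then
\begin{equation}\label{rep}
\overline{B^{H,\tau}}=\Bigl(\max_{t\in\tau}\zeta^H_t-\zeta^H_0\Bigr)\Big/\sqrt2 .
\end{equation}
If the values of $\zeta^H$ were independent, then $a_n(\max_\tau\zeta^H-b_n)$, where
\begin{equation}\label{ab}
a_n:=\sqrt{2\ln n},\qquad b_n:=a_n-\frac{\ln\ln n+\ln(4\pi)}{2a_n},
\end{equation}
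would converge in law to a Gumbel variable $G$, $\pr(G\le x)=e^{-e^{-x}}$. The distribution function of $\overline{B^{H,\tau}}$ would then be close to
\[
D_n(y):=\pr\bigl(b_n+G/a_n-\zeta_0\le\sqrt2\,y\bigr).
\]
Here and below, $\zeta_0$ is a standard normal variable, and $G$ and $\zeta_0$ are independent of each other and of everything else.

Borovkov and Zhitlukhin~\cite{BZ} proved that the first order consequence of this picture is true: $\overline{B^{H,\tau}}-\sqrt{\ln n}$ is asymptotically normal with variance $1/2$ if $H(\ln n)^2\to0$ and $H\ln\delta\to0$, where $\delta$ is the smallest gap in $\tau\cup\{0\}$. Their simulations suggested that $D_n$ is a better approximation, and they left its validity open. More generally, one wants to know what the second order term is, and how it depends on the grid, for an arbitrary relation between $H$ and $n$.

The relevant parameter is $H\ln n$, because for fixed $t\ne s$ the covariance of $a_n\zeta^H_t$ and $a_n\zeta^H_s$ is approximately $4H\ln n\cdot\ln(1/|t-s|)$. Neuman and Rosenbaum~\cite{NR} showed that the suitably normalized fBM tends to a log-correlated field as $H\to0$, and Hager and Neuman~\cite{HN} studied the associated multiplicative chaos. The limit theorems for maxima of log-correlated fields~\cite{BDZ,Ma,DRZ} do not apply, however. In $\zeta^H$ the variance per scale decreases by the factor $n^{-2H}$ between the scales $1$ and $1/n$, and about the fraction $n^{-2H}$ of the total variance lies below the mesh of the grid.

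The closest results concern models with scale-dependent variance. On a tree, the leading order of the maximum is determined by the concave hull of the covariance profile~\cite{BK}. When the profile lies below the diagonal, Gumbel limits shifted by a subcritical martingale were obtained by Bovier and Hartung~\cite{BH} for branching Brownian motion and by Fels and Hartung~\cite{FH} for the scale-inhomogeneous free field. For branching Brownian motion with strictly decreasing variance, Maillard and Zeitouni~\cite{MZ} obtained a shift by the derivative martingale. Our profile lies below the diagonal when $H\ln n<1/2$. When $H\ln n>1/2$, its concave hull consists of a strictly concave part and a linear part.

We find the limit law in all the regimes, including the boundary between them. For uniform grids it varies with $H\ln n$ up to the value $1/2$ and is frozen beyond it. For non-uniform grids the sampling density remains visible in the frozen phase, with an exponent that decays exponentially in $H\ln n$.

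\section{The main result}

Put $\ell_s:=\min\{1,e^{1-s}\}$, and let $Y_s(t)$, $s\ge0$, $t\in\R$, be the continuous centred Gaussian field with
\[
\exn Y_s(t)Y_{s'}(t')=\int_0^{s\wedge s'}\bigl(1-|t-t'|/\ell_v\bigr)_+\,dv .
\]
This is the Bacry--Muzy approximation to the field with covariance $\ln_+(1/|t-t'|)$, see \cite[Section~1.1]{BKNSW}. The subcritical and the critical Gaussian multiplicative chaos are the a.s.\ limits, as $s\to\infty$,
\[
Z^\mu_\gamma(dt):=\lim e^{\gamma Y_s(t)-\gamma^2s/2}\mu(dt),\qquad
Z'(dt):=\lim\bigl(\sqrt2s-Y_s(t)\bigr)e^{\sqrt2Y_s(t)-s}\,dt .
\]
We omit $\mu$ when it is the Lebesgue measure. The following facts are known. If $\mu\ne0$ and $\mu(I)\le C|I|^\alpha$ for all intervals $I$ and some $\alpha>\gamma^2/2$, then $\exn Z_\gamma^\mu=\mu$ and $Z^\mu_\gamma\neq0$ a.s., whereas $Z_{\sqrt2}=0$ \cite{Ka,Be}. The measure $Z'$ is a.s.\ positive on every interval and has no atoms, and
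\begin{equation}\label{scal}
Z'(\ep J)\deq\ep^2e^{\sqrt{2\ln(1/\ep)}\,\zeta_0}Z'(J)
\end{equation}
for intervals $J\subset[0,1]$ and $\ep\in(0,1]$ \cite{DRSV,BKNSW}.

Let $H_k\to0$, and let $\tau_k=\{t_{k,1}<\dots<t_{k,n_k}\}\subset(0,1]$ with $n_k\to\infty$; put $t_{k,0}:=0$. We say that the grids $\tau_k$ {\em have density} $\rho$ if $\rho$ is a continuous, strictly positive probability density on $[0,1]$ and
\[
\max_{1\le i\le n_k}\bigl|n_k(t_{k,i}-t_{k,i-1})\rho(t_{k,i})-1\bigr|\to0 .
\]
Let $M_k:=\max_{\tau_k}\zeta^{H_k}$, and let $t^*_k$ be the point of $\tau_k$ at which $\zeta^{H_k}$, and hence $B^{H_k}$, is maximal. We are looking for convergence of the form
\begin{equation}\label{conv}
\bigl(a^*_k(M_k-b^*_k),\ t^*_k,\ \zeta_0^{H_k}\bigr)\todi\bigl(G+\ln Z[0,1],\ t_Z,\ \zeta_0\bigr),
\end{equation}
where $Z$ is a random measure on $[0,1]$ and, given $Z$, the point $t_Z$ has law $Z/Z[0,1]$. Finally, let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and set
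\[
\psi(\theta):=\sqrt{2\theta}\quad(\theta\le1/2),\qquad \psi(\theta):=2-e^{1/2-\theta}\quad(\theta\ge1/2).
\]

\begin{theo}
Suppose that $\theta_k:=H_k\ln n_k\to\theta\in[0,\infty]$.

\smallskip
{\rm(i)} Let $\theta<1/2$. Assume that the uniform distributions on $\tau_k$ converge weakly to $\mu$ and that, for some $C$ and $\alpha>2\theta$,
\begin{equation}\label{frost}
\#(\tau_k\cap I)\le1+Cn_k|I|^\alpha\quad\mbox{for all $k$ and all intervals $I$}.
\end{equation}
Then \eqref{conv} holds with $a_k^*=a_{n_k}$, $b^*_k=b_{n_k}$ and $Z=Z^\mu_{2\sqrt\theta}$.

\smallskip
{\rm(ii)} Let $\theta\ge1/2$ and let the grids have density $\rho$. Then \eqref{conv} holds with $a^*_k=H_k^{-1/2}$,
\[
Z(dt)=\rho(t)^\kappa Z'(dt),\qquad\kappa:=e^{1/2-\theta}\in[0,1],
\]
and with constants $b_k^*$ that depend only on $(H_k,n_k)$ and satisfy
\begin{equation}\label{bk}
b^*_k=H_k^{-1/2}\psi(\theta_k)+O\bigl(H_k^{1/6}|\ln H_k|^{1/3}\bigr).
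\end{equation}

\smallskip
{\rm(iii)} Let $\theta<1/2$ and $\tau_k=\{i/n_k\}_{i=1}^{n_k}$. Then, for every fixed $x\in\R$ and $y_k:=(b_{n_k}+x)/\sqrt2$,
\[
\pr\bigl(\overline{B^{H_k,\tau_k}}\le y_k\bigr)=D_{n_k}(y_k)+\frac{c_\theta\varphi(x)+o(1)}{\sqrt{2\ln n_k}},\qquad c_\theta:=-\exn\ln Z_{2\sqrt\theta}[0,1].
\]
Here $c_0=0$, and $0<c_\theta<\infty$ for $0<\theta<1/2$.
\end{theo}

Grids with density $\rho$ satisfy the assumptions of (i) with $\alpha=1$ and $\mu(dt)=\rho(t)\,dt$. For such grids the theorem thus covers every $\theta$: the chaos has parameter $\min\{2\sqrt\theta,\sqrt2\}$, and the density enters with the exponent $\min\{1,e^{1/2-\theta}\}$. The law of $Z_\gamma[0,1]$, and so the constant $c_\theta$, is known explicitly~\cite{RZ}.

Part (iii) answers the question from~\cite{BZ}. By \eqref{ab} and the expansion \eqref{edge} below, the error of the normal approximation at $y_k$ is equivalent to $\varphi(x)\ln\ln n_k/(2a_{n_k})$. So $D_n$ is asymptotically better for all $\theta<1/2$, but in that range it captures the term of order $1/a_n$ only when $H\ln n\to0$.

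For grids with a density, \eqref{rep} and \eqref{bk} also show that the normal approximation with mean $\sqrt{\ln n_k}$ holds if and only if $(\theta_k-1/2)_+=o(H_k^{1/6})$. Indeed, $\sqrt{2\theta}-\psi(\theta)$ increases for $\theta>1/2$ and is equivalent to $(\theta-1/2)^3/3$ as $\theta\downarrow1/2$.

In part (ii) we do not obtain a closed formula for $b_k^*$ up to $o(H_k^{1/2})$. As in~\cite{MZ}, the exact centring is implicit; here it is defined through a median. This lets us avoid sharp tail estimates on the fine scales, which we bound using only the fact that the whole maximum is often below its median. The key point is Step~2 below. The splitting into coarse and fine scales and the truncation by a linear barrier follow the approach of \cite{BDZ,DRSV}.

\section{The proof of the theorem}

We mostly omit the index $k$, put $T:=1/H$, and write ``w.h.p.'' for ``with probability tending to one as $k\to\infty$''. The variable $t$ ranges over a fixed bounded interval. Positive constants $c,C$ may change from line to line, but do not depend on $k$ or on the scales $j,r,L$. We write $\xi_{k,r}\rto\xi$ if $\lim_{r\to\infty}\limsup_{k\to\infty}\pr(|\xi_{k,r}-\xi|>\ep)=0$ for all $\ep>0$. Lemmas~1--3 are in the Appendix.

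Let $\F_s$ be generated by $Y_v$, $v\le s$. For each $t$, the process $Y_\cdot(t)$ is a standard Brownian motion. The increments of $Y$ after time $s$ are stationary in $t$, independent of $\F_s$, and independent over sets at distance at least $\ell_s$. Put $\sigma(s):=1$ for $s\le1$, $\sigma(s):=\sqrt{1-2H}\,\ell_s^H$ for $s>1$, and
\[
X_s(t):=\int_0^s\sigma(v)\,dY_v(t),\qquad X:=X_\infty,\qquad V_s:=\int_0^s\sigma^2(v)\,dv\le s .
\]
For $w=|t-t'|\le1$,
\[
\exn X(t)X(t')=1-w+(1-2H)\int_w^1(1-w/\ell)\ell^{2H-1}d\ell=\frac{1-w^{2H}}{2H},
\]
so we can take $\zeta^H=\sqrt{2H}X$. Integration by parts shows that $X_s(t)\to Y_s(t)$ a.s., locally uniformly in $(s,t)$, as $H\to0$.

For $s\ge1$ one has $\exn(X_s(t)-X_s(t'))^2\le2|t-t'|/\ell_s$. By the Sudakov--Fernique and Borell inequalities,
\begin{equation}\label{osc}
\pr\Bigl(\max_{|t'-t|\le w\ell_s}|X_s(t')-X_s(t)|>x\sqrt w\Bigr)\le Ce^{-cx^2},\qquad w,x>0 .
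\end{equation}
The same holds for $Y_s$, and for any continuous centred Gaussian process whose increments obey the same bound up to a constant factor.

Put $y_s(t):=\sqrt2s-Y_s(t)$. Given $(s,t)$, let $\widetilde\pr$ have density $e^{\sqrt2Y_s(t)-s}$ with respect to $\pr$. Then
\begin{equation}\label{tilt}
\pr(E)=e^{-s}\,\widetilde\exn\bigl[e^{\sqrt2y_s(t)};E\bigr].
\end{equation}
Under $\widetilde\pr$, the process $y_v(t)$, $v\le s$, is a standard Brownian motion, and each difference $Y_{s'}(t')-Y_s(t)$ acquires a non-positive deterministic shift.

To prove \eqref{conv}, it suffices to show that, for every continuous $f$,
\begin{equation}\label{lap}
\pr\bigl(a^*(\zeta^H_t-b^*)\le f(t)\mbox{ for all }t\in\tau\bigr)\to\exn\exp\Bigl\{-\int_0^1e^{-f}dZ\Bigr\}.
\end{equation}
Indeed, $Z$ charges no fixed point, so monotone approximation extends \eqref{lap} to step functions. Hence the normalized maxima over $\tau\cap[0,t]$ and $\tau\cap(t,1]$ converge jointly to independent Gumbel variables shifted by $\ln Z[0,t]$ and $\ln Z(t,1]$. This gives the first two components of \eqref{conv}. Further, the process
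\begin{equation}\label{proj}
\widetilde\zeta_t:=\zeta^H_t-(1-t^{2H})\zeta^H_0,\qquad t\in[0,1],
\end{equation}
is independent of $\zeta^H_0$, and $a^*(1-t^{2H})\to0$ uniformly on $[\delta,1]$ for any $\delta>0$. Since $\pr(t_Z\le\delta)\to0$ as $\delta\to0$, the third component is asymptotically independent of the first two.

\bigskip
(i) Write $a=a_n$, $b=b_n$ and $\gamma=2\sqrt\theta$. We will use the relation $\varphi(b)/b\sim1/n$ and the inequality
\begin{equation}\label{mills}
1-\Phi(x-y)\le\varphi(x)e^{xy}/x,\qquad x>0,\ y\in\R .
\end{equation}
We apply Lemma~1 to the events $E_t:=\{\zeta^H_t>b+f(t)/a\}$, $t\in\tau$.

Put $v_j:=2HV_j\le2Hj$. For fixed $r$, we have $a\sqrt{2H}X_r\to\gamma Y_r$ and $abv_r\to\gamma^2r$. Hence, a.s.\ and uniformly in $t$,
\[
n\pr(E_t\,|\,\F_r)=n\Bigl[1-\Phi\Bigl(\frac{b+f(t)/a-\sqrt{2H}X_r(t)}{\sqrt{1-v_r}}\Bigr)\Bigr]=e^{-f(t)+\gamma Y_r(t)-\gamma^2r/2}+o(1).
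\]
This gives condition (a) of the lemma with $\xi=\int e^{-f}dZ^\mu_\gamma$. By \eqref{frost}, $\mu(I)\le C|I|^\alpha$. Condition (b) follows because, by Jensen's inequality, the sum over the cells $I$ of length $\ell_r$ satisfies
\[
\sum_I\exn\Bigl(\int_Ie^{\gamma Y_r-\gamma^2r/2}d\mu\Bigr)^{1+\ep}\le Ce^{-\ep r(\alpha-2\theta(1+\ep))},
\]
and this tends to zero as $r\to\infty$ if $\ep>0$ is small.

To check (c), fix $\eta\in(0,\alpha-2\theta)$ and $t\in\tau$. As $\pr(\zeta^H_t>b+1)=o(1/n)$, we may condition on $\zeta^H_t=w\in(b+f(t)/a,b+1]$. By \eqref{frost}, at most $Cne^{-\alpha j}$ points $t'\in\tau$ satisfy $\ell_j\le|t'-t|<\ell_{j-1}$. If there are any, then $j\le C\ln n$, and so $1-v_j=(1-2H)\ell_j^{2H}\ge c$.

The conditional mean of $\sqrt{2H}X_j(t')$ is at most $wv_j\le bv_j+2Hj$, and conditioning does not increase variances. Since $a\sqrt{2H}$ is bounded and $aH\to0$, it follows from \eqref{osc} that
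\[
\sqrt{2H}X_j(t')\le bv_j+\eta j/a\quad\mbox{for all these }t',
\]
except on an event of conditional probability at most $Ce^{-cj}$. If this bound holds, then $E_{t'}$ requires that $\sqrt{2H}(X-X_j)(t')$ exceed $b(1-v_j)-(\eta j+C)/a$. That variable is independent of $\F_j$ and $\zeta^H_t$ and has variance $1-v_j$. By \eqref{mills}, the probability in question is at most
\[
Cn^{-1}e^{b^2v_j/2+\eta j}\le Cn^{-1}e^{(2\theta_k+\eta)j}.
\]
Thus the conditional probability that some $E_{t'}$ with $0<|t'-t|\le3\ell_r$ occurs is at most $C\sum_{j\ge r-1}(e^{-cj}+e^{-(\alpha-2\theta_k-\eta)j})$. As $\sum_t\pr(E_t)$ is bounded, (c) follows, and Lemma~1 yields \eqref{lap}.

\bigskip
(ii) By a {\em progression} we will mean a sequence $\Pi=\Pi_k$ of finite arithmetic progressions with step $d=d_k$ such that $nd$ has a limit in $(0,\infty)$ and the end points of $\Pi$ converge to those of an interval $J$, $0<|J|<1$. In Steps 1--4 we fix a progression and denote by $J'$ the middle third of $J$.

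\step{Step 1: the size of the maximum.}
Put $m:=T\psi(\theta_k)/\sqrt2$, $h:=(T\ln T)^{1/3}$ and $N:=\lfloor T/4\rfloor$. We show that, for any fixed $g\in(0,\sqrt2)$, w.h.p.
\begin{equation}\label{first}
\bigl|\max_\Pi X-m\bigr|\le Ch,\qquad\max\{X(t):t\in\Pi,\ X_N(t)\le gV_N\}\le m-cT .
\end{equation}
Let $s_*:=1+(\ln n-T/2)_+$ and $\lambda(s):=\min\{2\sqrt{\theta_k},\sqrt2\}\,\ell_{s\wedge s_*}^{-H}$. This function is non-decreasing, $\lambda(0)\to\sqrt2$, and a direct calculation gives
\begin{equation}\label{lam}
\lambda\sigma\le\sqrt2,\qquad\int_0^\infty\lambda^2\sigma^2ds\le2\ln n+2,\qquad\int_0^\infty\lambda\sigma^2ds=m+O(1).
\end{equation}

For the upper bounds, fix $\ep\in[0,1)$ and let $\widehat X_s:=X_s-\ep X_{s\wedge N}=\int_0^s\widehat\sigma\,dY$. Choose points $1=s_0<\dots<s_\nu=s_*$ at distances $T^{2/3}$, the last distance possibly being shorter ($\nu=0$ if $s_*=1$). Put $\lambda_i:=\lambda(s_i)$ and, with the supremum taken over intervals,
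\[
F_i(x):=\sup_{|I|=\ell_{s_i}}\frac1x\ln\exn\exp\Bigl\{x\max_{I\cap\Pi}(\widehat X_\infty-\widehat X_{s_i})\Bigr\}.
\]
These functions are non-decreasing in $x>0$.

Let $W:=\lambda_i(\widehat X_{s_{i+1}}-\widehat X_{s_i})$, and let $I'\ni t$ be an interval of length $\ell_{s_{i+1}}$. Tilting by $e^{W(t)}$ lowers all the differences $W(t')-W(t)$, so $\exn e^{\max_{I'}W}\le C\exn e^{W(t)}$ by \eqref{osc}. Covering $I$ by such intervals, or by single points when $i=\nu$, we get
\begin{align*}
F_i(\lambda_i)&\le F_{i+1}(\lambda_{i+1})+\frac C{\lambda_i}+\int_{s_i}^{s_{i+1}}\Bigl(\frac1{\lambda_i}+\frac{\lambda_i\widehat\sigma^2}2\Bigr)ds,\\
F_\nu(\lambda_\nu)&\le\frac{\ln(n\ell_{s_*})+C}{\lambda_\nu}+\frac{\lambda_\nu}2\int_{s_*}^\infty\widehat\sigma^2ds .
\end{align*}
Suppose first that $\ep=0$. The integrand in the first line is at most $\sqrt2\ell_s^H\cosh(T^{-1/3})\le(1+CT^{-2/3})\lambda\sigma^2$. The right-hand side of the second line equals $\int_{s_*}^\infty\lambda\sigma^2ds+O(1)$, and $\sum_i1/\lambda_i\le CT^{1/3}$. Hence $F_0(\lambda_0)\le m+CT^{1/3}$.

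For $\ep>0$, this bound decreases by at least $\lambda_0\ep(1-\ep/2)(V_N-1)$. By Markov's inequality, w.h.p.
\[
\max_\Pi(X-\ep X_N)\le m+Ch-\lambda_0\ep(1-\ep/2)V_N .
\]
Note that $\sigma^2\ge1/2$ on $[0,N]$ for large $k$, so $V_N\ge N/2$. Taking $\ep=0$, and then a small $\ep>0$, gives both upper bounds in \eqref{first}.

For the lower bound we may assume that $\ln n\le T\ln T$. Otherwise, thin out $\Pi$ and replace $\ln n$ by $T\ln T$, which changes $m$ by $O(1)$. Let $\bar s:=Kh$ with a large constant $K$. For $s\ge\bar s$, put $Q_s(t):=\int_{\bar s}^s\lambda\sigma\,dY(t)$ and denote its variance by $\Gamma_s$. By \eqref{lam}, and since $\lambda\sigma\ge1$ on $[0,\bar s]$ for large $k$, we have $\Gamma_s\le2(s-\bar s)$ and $\Gamma_\infty\le2\ln n+2-\bar s$. Let
\[
w_t:=e^{Q_\infty(t)-\Gamma_\infty/2}\,\ind\bigl(|Q_s(t)-\Gamma_s|\le h\mbox{ for all }s\ge\bar s\bigr).
\]
Then $\exn w_t$ is the probability that a Brownian motion stays in $[-h,h]$ up to time $\Gamma_\infty\le3h^3$. So $\exn w_t\ge e^{-C_1h}$ with $C_1$ independent of $K$.

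If $|t-t'|\ge\ell_{\bar s}$, then $w_t$ and $w_{t'}$ are independent. If $|t-t'|=\ell_s$ with $s>\bar s$, we bound $Q_s(t')$ by $\Gamma_s+h$ and obtain $\exn w_tw_{t'}\le e^{\Gamma_s/2+h}\le Ce^{h-\bar s}/|t-t'|$. Likewise, $\exn w_t^2\le Cne^{h-\bar s/2}$. For large $K$, the variance of $\sum_\Pi w_t$ is therefore negligible compared with its squared mean.

So w.h.p.\ there is a point $t\in\Pi$ with $w_t>0$, and it can be chosen independently of $\F_{\bar s}$. At that point $X_{\bar s}(t)\ge-h$ w.h.p., and integration by parts gives
\[
X(t)-X_{\bar s}(t)=\int_{\bar s}^\infty\frac{dQ_s(t)}{\lambda(s)}\ge\int_{\bar s}^\infty\lambda\sigma^2ds-h\ge m-Ch .
\]

\step{Step 2: the path of a high point does not start slowly.}
Let $u=u_k$ be any levels with $\pr(\max_\Pi X\le u)\ge p$ for some $p>0$ and all large $k$. We show that, for every $g_0\in(0,\sqrt2)$,
\begin{equation}\label{slow}
\lim_{L\to\infty}\limsup_{k\to\infty}\pr\bigl(X(t)>u\mbox{ and }X_L(t)<g_0L\mbox{ for some }t\in\Pi\bigr)=0 .
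\end{equation}
Here $L$ and $j$ are integers. Fix $g_0<g_1<g_2<g_3<\sqrt2$. We first prove that there is a $j_0$ such that, for $j_0\le j\le N$, $0\le y\le g_2V_j$ and intervals $I$ of length $\ell_j$,
\begin{equation}\label{apri}
\pr\Bigl(\max_{I\cap\Pi}(X-X_j)>u-y\Bigr)\le\exp\Bigl\{-j+\frac{y^2}{2V_j}+C\sqrt j\Bigr\}.
\end{equation}

For $g\in[0,g_3]$, let $W:=\int_{J'}e^{gX_j-g^2V_j/2}dt$. The covariance of $gX_j$ is pointwise at most that of $g_3Y_j$. By Kahane's inequality~\cite{Ka}, increasing the covariance increases the expectation of a convex function of such an integral. Together with Jensen's inequality, this gives
\[
\pr(W<\ep)\le e\,\exn e^{-W/\ep}\le e\,\exn e^{-Z_{g_3}(J')/\ep}\le p/8
\]
for a small fixed $\ep>0$. The points where $|X_j(t)-gV_j|>K\sqrt j$ contribute at most $K^{-2}$ to $\exn W$. So, for a large fixed $K$ and with probability at least $1-p/4$, the remaining points of $J'$ form a set of Lebesgue measure at least $\exp\{-g^2V_j/2-C\sqrt j\}$. This set contains at least $\exp\{j-g^2V_j/2-C\sqrt j\}$ points at mutual distances $3\ell_j$ or more.

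By \eqref{osc} and a union bound, there is a $C_0$ such that, with probability at least $1-Ce^{-j}$,
\begin{equation}\label{good}
|X_j(t)-X_j(t')|+|X_j(t)-X_{j-1}(t)|\le C_0\sqrt j\quad\mbox{whenever }|t-t'|\le2\ell_j .
\end{equation}
Now take $gV_j=y+(K+C_0)\sqrt j$, so that $g\le g_3$ for $j\ge j_0$. Since $d\le\ell_N$ for large $k$, to the right of each selected point there is a run of $\lfloor\ell_j/d\rfloor+1$ consecutive points of $\Pi$ lying within distance $2\ell_j$ of it. We have $X_j\ge y$ on these runs, and Lemma~2 gives \eqref{apri}.

Next consider the curve $\beta_j:=g_1V_j-V_j^{9/10}$, which is strictly convex as a function of $V_j$. Take $L$ large and then $k$ large, so that $\beta_L\ge(g_0+c)L$. Suppose that \eqref{first} holds with $g=g_1$, that \eqref{good} holds for $L\le j\le N$, and that $t$ is as in \eqref{slow}. By Step~1, $u\ge m-Ch$, and so $X_N(t)>\beta_N$. Let $j$ be the first integer in $(L,N]$ with $X_j(t)\ge\beta_j$. By \eqref{good}, $X_j(t)\le\beta_j+C\sqrt j$. For $i:=\max\{L,\lceil j/2\rceil\}$, we have
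\[
X_i(t)-(V_i/V_j)\beta_j\le-cj^{9/10}.
\]
Indeed, if $i>L$, then $X_i(t)<\beta_i$ and $\beta_i-(V_i/V_j)\beta_j=-V_i^{9/10}(1-(V_i/V_j)^{1/10})$, where $V_i/V_j\le4/5$. If $i=L$, then $j\le2L$ and the left-hand side is at most $g_0L-\beta_L\le-cL$.

Cover $\Pi$ by $Ce^j$ intervals of length $\ell_j$. For the interval $I$ that contains $t$ and its left end point $t'$, the following three events then occur:
\begin{gather*}
X_j(t')\ge\beta_j-C\sqrt j,\qquad X_i(t')-(V_i/V_j)X_j(t')\le-cj^{9/10},\\
\max_{I\cap\Pi}(X-X_j)>u-\beta_j-C\sqrt j .
\end{gather*}
For a fixed $I$ these events are independent. The second has probability at most $e^{-cj^{4/5}}$. By \eqref{apri}, the product of the probabilities of the other two is at most $e^{-j+C\sqrt j}$. Hence the upper limit in \eqref{slow} does not exceed $Ce^{-L}+C\sum_{j>L}e^{C\sqrt j-cj^{4/5}}$, which proves \eqref{slow}.

\step{Step 3: tightness.}
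Let $u$ be the $p$-quantile of $\max_\Pi X$, $p\in(0,1)$. Suppose that $\pr(\max_\Pi X>u+x_k)\ge\ep>0$ along a subsequence, where $x_k\to\infty$. For fixed $L$, the maximum of $X-X_L$ over $\Pi$ then exceeds $u+x_k/2$ with probability at least $\ep-o(1)$. At the point of that maximum, the value of $X_L$ is centred normal and independent of $X-X_L$, so it lies in $(-x_k/2,0)$ with probability $1/2-o(1)$. The upper limit in \eqref{slow} is thus at least $\ep/2$ for every $L$, a contradiction.

As $p$ is arbitrary, the difference of any two fixed quantiles is bounded. From now on, $u$ denotes the median of $\max_\Pi X$. We have shown that $\max_\Pi X-u$ is tight.

The field $X_1=Y_1$ is independent of $X-X_1$, and on a bounded interval it stays below any given constant with positive probability. Hence $\liminf_k\pr(\max_\Pi X\le u-x)>0$ for every $x$, and \eqref{slow} applies to the levels $u-x$. Let $t^f$ be the maximizer of $X-f$ on $\Pi$, for a continuous $f$. Since $X(t^f)-u$ is tight, we conclude that
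\begin{equation}\label{slow2}
\lim_{L\to\infty}\limsup_{k\to\infty}\pr\bigl(y_L(t^f)>\eta L\bigr)=0\quad\mbox{for every }\eta>0 .
\end{equation}

\step{Step 4: the limit law for a progression.}
Define $c_J$ by $\exn e^{-c_JZ'(J)}=1/2$. We show that, for every continuous $f$,
\begin{equation}\label{prog}
\pr\Bigl(\max_\Pi(X-f)\le u\,\Big|\,\F_r\Bigr)\rto\exp\Bigl\{-c_J\int_Je^{-\sqrt2f}dZ'\Bigr\}.
\end{equation}
It suffices to find, in any subsequence, a further subsequence along which \eqref{prog} holds both for $f$ and for the zero function, with a common constant $c_*\ge0$ in place of $c_J$. Taking expectations in the second case then gives $c_*=c_J$.

{\em Choice of a scale.} By \eqref{slow2} and a diagonal argument, we can choose integers $L_0\to\infty$ and numbers $\eta\to0$, depending on $k$, with the following properties. First, $L_0=o(\ln n)$. Second, the field $U:=Y_{3L_0}+X-X_{3L_0}$ satisfies $\max_\Pi|U-X|\to0$ in probability. Third, $\pr(y_L(t^f)\vee y_L(t^0)>\eta L)\to0$ uniformly over integers $L\in(L_0,2L_0]$. By Lemma~3(c) and averaging over $L$, there is a non-random $L=L(k)$ in that range such that w.h.p.
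\begin{equation}\label{wind}
2L^{1/5}\le y_L(t)\le\eta L\quad\mbox{for }t=t^f\mbox{ and }t=t^0 .
\end{equation}

{\em A bound for the fine scales.} Put $R_j:=U-Y_j$. There is a $j_0$ such that, for $j_0\le j\le3L_0$ and intervals $I$ of length $\ell_j$,
\begin{equation}\label{side}
\pr\Bigl(\max_{I\cap\Pi}R_j>u-\sqrt2j+j^{1/20}\Bigr)\le j^{-4}.
\end{equation}
To see this, let $i:=\lceil8\ln j\rceil$ and place in $J'$ at least $cj^8$ intervals of length $\ell_i$, separated by gaps of length $\ell_i$. By Lemma~3(a), on each of them independently, $Y_j-Y_i$ exceeds $\sqrt2j-C\ln j$ somewhere with probability at least $1/2$. With probability tending to one as $j\to\infty$, this happens on at least $j^7$ intervals, $\min Y_i\ge-2i$, and $Y_j$ varies by at most $1$ over distances $2\ell_j/j^2$.

Since $\pr(\max_\Pi U\le u+1)\ge1/3$ for large $k$, Lemma~2 shows that, on a run of $\lceil\ell_j/(dj^2)\rceil$ points, $R_j$ exceeds $u-\sqrt2j+C\ln j$ with probability at most $Cj^{-7}$. The set $I\cap\Pi$ is covered by $Cj^2$ such runs, and \eqref{side} follows.

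{\em Blocks.} Let $L':=L+\lceil3\ln L\rceil$. Cut $\Pi$ periodically into blocks of $\lfloor\ell_L/(dL^2)\rfloor$ points separated by gaps of $\lceil\ell_{L'}/d\rceil$ points. The gaps make up the fraction $O(1/L)$ of the period. By averaging, we can choose a non-random offset for which w.h.p.\ neither $t^f$ nor $t^0$ lies in a gap.

W.h.p.\ these two points are also not within $\ell_L$ of the ends of $\Pi$. Indeed, there $Y_L\le L$ w.h.p., and so $U\le u-cL$ w.h.p.\ by \eqref{side}. We therefore discard the incomplete blocks at the ends. Let $\Pi^\circ$ be the set of the first points of the remaining $O(L^2e^L)$ blocks, and let $\Delta_t$ be the block starting at $t$.

Fix $A>0$, put $z_s(t):=A+y_s(t)$, and define, for $t\in\Pi^\circ$,
\[
E_t=E_t^f:=\Bigl\{Y_L(t)+\max_{\Delta_t}R_L>u+f(t),\ \ \min_{s\le L}z_s(t)>0,\ \ L^{1/5}\le y_L(t)+f(t)\le2\eta L\Bigr\}.
\]
By \eqref{osc}, the probability that $Y_L$ varies by more than a fixed $\delta>0$ on some block is at most $e^{-cL^2}$ for large $k$. Let $\Omega_A$ be the event from Lemma~3(b). In view of \eqref{wind}, on $\Omega_A$ and outside an event of vanishing probability,
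\begin{equation}\label{sand}
\{\mbox{no }E_t^{f-\delta}\mbox{ occurs}\}\subset\Bigl\{\max_\Pi(X-f)\le u\Bigr\}\subset\{\mbox{no }E_t^{f+\delta}\mbox{ occurs}\}.
\end{equation}
The same is true with $0$ in place of $f$. We will apply Lemma~1 to the events $E_t$.

{\em The first moment.} Let $q(y):=\pr(\max_{\Delta_t}R_L>u-\sqrt2L+y)$, which does not depend on $t$. The process $z_s(t)$ is a Brownian motion with drift $\sqrt2$. Write $z:=y+A-f(t)$ and $z_r:=z_r(t)$. By the reflection principle, on the event $\{\min_{s\le r}z_s(t)>0\}$,
\[
\pr(E_t\,|\,\F_r)=\int_{L^{1/5}}^{2\eta L}q(y)\,e^{\sqrt2(z-z_r)-(L-r)}\sqrt{\frac2{\pi(L-r)}}\;e^{-\frac{z^2+z_r^2}{2(L-r)}}\sinh\frac{zz_r}{L-r}\,dy .
\]
In the range of integration, $y\to\infty$ and $y/L\to0$. Hence, for fixed $r$, a.s.\ and uniformly in $t$,
\[
\pr(E_t\,|\,\F_r)=(1+o(1))\,e^{-\sqrt2f(t)}\chi_r(t)\cdot e^{-L}\sqrt{\frac2{\pi L^3}}\int_{L^{1/5}}^{2\eta L}q(y)\,ye^{\sqrt2y-y^2/(2L)}dy,
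\]
where $\chi_r(t):=z_r(t)e^{\sqrt2Y_r(t)-r}\,\ind(\min_{s\le r}z_s(t)>0)$. The function $\chi_r$ is a.s.\ Riemann integrable, and the points of $\Pi^\circ$ are equally spaced. Therefore
\begin{equation}\label{mom}
\sum_{t\in\Pi^\circ}\pr(E_t\,|\,\F_r)=c_k\Bigl(\int_Je^{-\sqrt2f}\chi_r\,dt+o(1)\Bigr)\quad\mbox{a.s.},
\end{equation}
and similarly for subintervals of $J$. The numbers $c_k$ are non-random. With $L$, $\eta$ and the blocks chosen, they do not depend on $r$, on $A$, or on the function used in $E_t$.

{\em Isolation.} We claim that there are $\ep_r\to0$ such that, for each large $r$,
\begin{equation}\label{isol}
\sum_{t\in\Pi^\circ}\pr\Bigl(E_t\cap\bigcup_{0<|t'-t|\le3\ell_r}E_{t'}\Bigr)\le(\ep_r+o(1))\sum_{t\in\Pi^\circ}\pr(E_t)+o(1).
\end{equation}
Call a point {\em high} if $U>u-\max|f|-1$ at it. Outside an event of probability $e^{-cL^2}$, whose contribution to \eqref{isol} is $o(1)$, each occurring event $E_{t'}$ produces a high point in its block. So we fix $t\in\Pi^\circ$ and look for high points in other blocks within distance $2\ell_{r-1}$ of $t$.

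Suppose that there is a high point in $S_j:=\{t'\in\Pi:2\ell_j<|t'-t|\le2\ell_{j-1}\}$, where $r\le j\le L$. If $r$ is large, then at least one of the following holds:
\begin{equation}\label{three}
z_j(t)\le4j^{1/20},\qquad\max_{S_j}Y_j-Y_j(t)>j^{1/20},\qquad\max_{S_j}R_j>u-\sqrt2j+j^{1/20}.
\end{equation}
The third event is independent of $E_t$, because $S_j$ is at distance at least $\ell_j$ from $\Delta_t$. By \eqref{side}, its probability is at most $Cj^{-4}$.

Given $E_t$ and the value $z_L(t)\in[L^{1/5}/2,L]$, the path $z_\cdot(t)$ is a three-dimensional Bessel bridge. It is thus the norm of a Brownian bridge in $\R^3$ from a point of norm $A$ to a random point of norm $z_L(t)$. Given its end points, that bridge at time $j$ is normal, with variance $j(L-j)/L$ in each coordinate and a mean of norm at least $jz_L(t)/L-A$. So the conditional probability of the first event in \eqref{three} is at most
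\[
Cj^{3/20-3/2}\quad(j\le L/2),\qquad CL^{3/20}(L-j)^{-3/2}e^{-cL^{2/5}/(L-j)}\quad(L/2<j<L),
\]
and it is zero for $j=L$. The bounds for $j>L/2$ add up to $O(L^{-1/20})$.

For the second event in \eqref{three}, project $Y_j(t')-Y_j(t)$ on the path $Y_\cdot(t)$. The projection is
\[
-\int_0^j\min\{1,|t'-t|/\ell_v\}\,dY_v(t).
\]
The integrand is monotone and at most $Ce^{v-j}$. So the projection is bounded in absolute value, uniformly in $t'\in S_j$, by $C\sum_{i\le j}e^{i-j}\omega_i$, where $\omega_i$ is the oscillation of $Y_\cdot(t)$ on $[i-1,i]$. By the bridge representation, the $\omega_i$ have uniformly Gaussian tails given $E_t$. The remainder is independent of $E_t$ and obeys \eqref{osc}. The second event therefore has conditional probability at most $Ce^{-cj^{1/10}}$. Summing over $j$, we see that the sets $S_j$ contribute at most $(\ep_r+o(1))\pr(E_t)$.

It remains to consider the points of other blocks within distance $2\ell_L$ of $t$. Put $\omega:=\max_{|t'-t|\le2\ell_L}Y_{L'}(t')-Y_L(t)$. Covering by $CL^3$ intervals of length $\ell_{L'}$ and using \eqref{osc}, we get $\pr(\omega>x)\le CL^3e^{-cx^2/\ln L}$. The same bound holds under $\widetilde\pr$, so \eqref{tilt} gives, for large $k$,
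\[
\pr\bigl(E_t,\ \omega>y_L(t)/2\bigr)\le e^{-L}\,\widetilde\exn\bigl[e^{2\sqrt2\omega};\ \omega>L^{1/5}/4\bigr]\le e^{-L-L^{1/3}}.
\]
The sum of these bounds over $\Pi^\circ$ is $o(1)$. If instead $E_t$ occurs and $\omega\le y_L(t)/2$, then $R_{L'}>u-\sqrt2L'+(L')^{1/20}$ at any high point under consideration. The restriction of $R_{L'}$ to the other blocks is independent of $E_t$. By \eqref{side}, this case has probability at most $CL^3L^{-4}\pr(E_t)$. This proves \eqref{isol}.

{\em Conclusion.} At most $C/\ell_r$ of the events $E_t$ can occur without another one occurring within distance $3\ell_r$. Fixing a large $r$ with $\ep_r<1/2$, we see from \eqref{isol} that $\sum_t\pr(E_t)$ is bounded. By \eqref{mom} with $r=0$, the sequence $c_k$ is bounded too. Pass to a subsequence along which $c_k\to c_*$.

Condition (c) of Lemma~1 now follows from \eqref{isol}. The integral in \eqref{mom} is a non-negative martingale in $r$, so (a) holds. Since $Z_{\sqrt2}=0$, the limit $\xi$ equals $c_*\int_Je^{-\sqrt2f}dZ'$ on $\Omega_A$. Condition (b) holds because
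\[
\ell_r\max_t\chi_r(t)\le C\max_t\,(A+y_r(t))_+\,e^{-\sqrt2y_r(t)}\to0
\]
in probability, by Lemma~3(a). We apply Lemma~1 to both sides of \eqref{sand} and let $A\to\infty$ and $\delta\to0$. This gives \eqref{prog} for $f$ and for $0$ with the constant $c_*$, as required.

\step{Step 5: dependence on the step of the progression.}
Put $u(\Pi):=u+2^{-1/2}\ln c_J$. Then \eqref{prog} holds with $u(\Pi)$ and $1$ in place of $u$ and $c_J$. In particular,
\begin{equation}\label{uPi}
\sqrt2\bigl(\max_\Pi X-u(\Pi)\bigr)\todi G+\ln Z'(J),
\end{equation}
and this relation determines $u(\Pi)$ up to $o(1)$. Hence $u(\Pi)$ changes by $o(1)$ when $\Pi$ is translated. It also changes by $o(1)$ when $\Pi$ is restricted to a subinterval of $J$, as one sees by extending \eqref{prog} to step functions that are large outside the subinterval.

Now let $\Pi\subset[0,1]$, and let $\ep=\ep_k\le1$ have a positive limit. Comparing covariances shows that
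\[
\{X(\ep t)\}_{t\in[0,1]}\deq\Bigl\{\ep^HX(t)+\sqrt{(1-\ep^{2H})/(2H)}\;\zeta_0\Bigr\}_{t\in[0,1]}.
\]
By Step~1, $\sqrt2Hu(\Pi)\to2-\kappa$, and so $\sqrt2(\ep^H-1)u(\Pi)=(2-\kappa)\ln\ep+o(1)$. Writing $\ep$ also for its limit, we get from \eqref{uPi} and \eqref{scal} that
\begin{align*}
\sqrt2\bigl(\max_{\ep\Pi}X-u(\Pi)\bigr)&\todi G+\ln Z'(J)+\sqrt{2\ln(1/\ep)}\,\zeta_0+(2-\kappa)\ln\ep\\
&\deq G+\ln Z'(\ep J)+\kappa\ln(1/\ep).
\end{align*}
Thus $u(\ep\Pi)=u(\Pi)+2^{-1/2}\kappa\ln(1/\ep)+o(1)$.

Any two progressions can be made identical by translating them, contracting the one with the larger step, and restricting them; we pass to subsequences if the larger step alternates between the two. Let $u^\circ:=u(\{i/n:1\le i\le n/2\})$. It follows that, for every progression with $nd\to1/\rho_0$,
\begin{equation}\label{prog2}
\pr\Bigl(\max_\Pi(X-f)\le u^\circ\,\Big|\,\F_r\Bigr)\rto\exp\Bigl\{-\rho_0^\kappa\int_Je^{-\sqrt2f}dZ'\Bigr\}.
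\end{equation}
We set $b^*:=\sqrt{2H}\,u^\circ$. Then $a^*(\zeta^H-b^*)=\sqrt2(X-u^\circ)$, and \eqref{bk} follows from \eqref{first}.

\step{Step 6: grids with a density.}
Consider first a union of finitely many progressions filling adjacent intervals. Remove the points within distance $\delta$ of the junctions. For large $r$, the values of $X$ on the remaining pieces are conditionally independent given $\F_r$, so the limits \eqref{prog2} multiply. By \eqref{prog2} again, and since $Z'$ has no atoms, the effect of the removed points vanishes as $\delta\to0$. Hence the probability that $X-f\le u^\circ$ on the whole union tends to
\begin{equation}\label{piece}
\exn\exp\Bigl\{-\int e^{-\sqrt2f}\bar\rho^{\,\kappa}dZ'\Bigr\},
\end{equation}
where $\bar\rho$ is the piecewise constant density of the union and the integral is over its support.

Now divide $[0,1]$ into $\nu$ equal intervals, with $\nu$ large. In each of them, replace all the gaps $t_i-t_{i-1}$ that end there by the largest of these gaps. This produces points $t_i^+$, $i\le n$. Using the smallest gaps instead produces points $t_i^-$. Both new grids are unions of $\nu$ progressions, and $|t^-_i-t^-_j|\le|t_i-t_j|\le|t^+_i-t^+_j|$.

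The covariance of $X$ is non-increasing in the distance. By Slepian's lemma~\cite{Sl}, the probability $\pr(X(t_i)\le u^\circ+f(t_i),\ i\le n)$ therefore lies between the two probabilities $\pr(X(t_i^\pm)\le u^\circ+f(t_i),\ i\le n)$. As $\nu\to\infty$, we have $\limsup_k\max_i|t_i^\pm-t_i|\to0$, and the densities of both grids stay bounded and converge to $\rho$ on $(0,1)$. Extending $f$ continuously beyond $1$ and using \eqref{piece}, we obtain \eqref{lap} with $Z=\rho^\kappa Z'$. Part (ii) is proved.

\bigskip
(iii) Write $a=a_n$ and $b=b_n$. In terms of the process \eqref{proj}, $\sqrt2B^H_t=\widetilde\zeta_t-t^{2H}\zeta_0^H$. Hence
\[
\pr\bigl(\sqrt2\,\overline{B^{H,\tau}}\le b+x\bigr)=\exn\Phi(x-\xi_k/a),\qquad
\xi_k:=\max_{t\in\tau}\,t^{-2H}\bigl[a(\widetilde\zeta_t-b)-ax(1-t^{2H})\bigr].
\]
On $\tau$ we have $c\le t^{2H}\le1$ and, for large $k$, $a|x|(1-t^{2H})\le\frac12\ln(1/t)$. Also $\pr(\widetilde\zeta_t>y)\le2(1-\Phi(y))$ for all $y$, because $\zeta_t^H$ is the sum of $\widetilde\zeta_t$ and an independent symmetric variable. By \eqref{mills}, the term with index $t$ in $\xi_k$ exceeds $v$ with probability at most $Cn^{-1}t^{-1/2}e^{-cv}$ if $v\ge0$, and at most $Cn^{-1}t^{-1/2}e^{|v|}$ if $v<0$.

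These bounds show that the points $t<\delta$ are negligible as $\delta\to0$. So part (i) implies that $\xi_k\todi G+\ln Z_{2\sqrt\theta}[0,1]$. They also show that the right tails of $\xi_k$ are uniformly exponential.

As $\xi_k$ is a convex function of a Gaussian vector, Ehrhard's inequality~\cite{Eh} says that $v\mapsto\Phi^{-1}(\pr(\xi_k\le v))$ is concave. Its values at $0$ and $1$ have distinct finite limits, so $\pr(\xi_k\le-v)\le\Phi(C-cv)$ for $v\ge0$ and large $k$. Thus the $\xi_k$ are uniformly integrable, and
\begin{equation}\label{edge}
\exn\Phi(x-\xi_k/a)=\Phi(x)-\frac{\varphi(x)}a\bigl(\exn G+\exn\ln Z_{2\sqrt\theta}[0,1]+o(1)\bigr).
\end{equation}
The quantity $D_n(y_k)=\exn\Phi(x-G/a)$ has the same expansion without the term $\exn\ln Z_{2\sqrt\theta}[0,1]$. Finally, $Z_0[0,1]=1$, while for $0<\gamma<\sqrt2$ the variable $Z_\gamma[0,1]$ has mean one and is not constant. So $c_\theta>0$ for $\theta>0$ by Jensen's inequality. The theorem is proved.

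\appendix
\section*{Appendix}

We collect here the three auxiliary results used above.

\begin{lemo}
For each $k$, let $\{E_t\}$ be a finite family of events indexed by points of a fixed bounded interval. Suppose that, for each $r$ and all large $k$, subfamilies whose index sets are at distance at least $2\ell_r$ are conditionally independent given $\F_r$. Call the intervals $[i\ell_r,(i+1)\ell_r)$ cells, and assume that

{\rm(a)} $\sum_t\pr(E_t\,|\,\F_r)\rto\xi$, where $\xi<\infty$ a.s.;

{\rm(b)} $\max_I\sum_{t\in I}\pr(E_t\,|\,\F_r)\rto0$, where $I$ runs over the cells;

{\rm(c)} $\lim_{r}\limsup_k\sum_t\pr\bigl(E_t\cap\bigcup_{0<|t'-t|\le3\ell_r}E_{t'}\bigr)=0$.

\noindent Then $\pr(\mbox{no $E_t$ occurs}\,|\,\F_r)\rto e^{-\xi}$.
\end{lemo}

\begin{proof}
We argue conditionally on $\F_r$. Let $p_i$ be the probability that some event in the $i$th cell occurs, and let $S$ be the conditional version of the sum in (c), so that $S\rto0$. Then $0\le\sum_t\pr(E_t\,|\,\F_r)-\sum_ip_i\le S$. The $i$th cell is independent of the family of cells $i'$ with $|i'-i|\ge3$. By the Chen--Stein bound \cite[Theorem~1]{AGG}, the probability that no event occurs differs from $e^{-\sum p_i}$ by at most
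\[
\sum_{|i-i'|\le2}p_ip_{i'}+\sum_{0<|i-i'|\le2}\pr(\mbox{events occur in both cells }i,i'\,|\,\F_r)\le5\max_ip_i\sum_ip_i+4S\rto0 .\qedhere
\]
\end{proof}

\begin{lemo}
Let $\Pi$ be a finite arithmetic progression, and let $W'$ and $W''$ be independent processes, $W''$ being stationary Gaussian with covariance vanishing at lags $\ell$ or more. Suppose that $\pr(\max_\Pi(W'+W'')\le u)\ge p$. Suppose also that, with probability at least $1-p/2$, there are at least $K$ runs of consecutive points of $\Pi$, of a given size and at mutual distances at least $\ell$, on which $W'\ge y$. Then, on any run of at most that size, $\max W''>u-y$ with probability at most $K^{-1}\ln(2/p)$.
\end{lemo}

\begin{proof}
If $q$ is that probability for a run of the given size, then conditioning on $W'$ gives $p\le p/2+(1-q)^K$.
\end{proof}

\begin{lemo}
Let $t$ range over a fixed bounded interval.

{\rm(a)} As $s\to\infty$, the variables $\max_tY_s(t)-\sqrt2s+\frac3{2\sqrt2}\ln s$ are tight. The same holds, uniformly in $i\ge1$, for the maximum of $Y_{i+s}-Y_i$ over an interval of length $\ell_i$.

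{\rm(b)} The events $\Omega_A:=\{y_s(t)>-A\mbox{ for all $s\ge0$ and all }t\}$ satisfy $\pr(\Omega_A)\to1$ as $A\to\infty$.

{\rm(c)} As $L\to\infty$, $L^{-1}\sup_t\#\{j\in(L,2L]\cap\mathbb Z:y_j(t)<3L^{1/5}\}\to0$ in probability.
\end{lemo}

\begin{proof}
(a) Acosta \cite[Theorem~1.1]{Ac} proved this tightness for centred Gaussian fields on $[0,1]$ whose covariance is within a constant of $-\ln\max\{e^{-s},|t-t'|\}$ and whose increments have variance at most $Ce^s|t-t'|$ for $|t-t'|\le e^{-s}$. After rescaling, both of our fields satisfy these conditions, and the law of the second does not depend on $i$.

(b) This is a standard barrier estimate (cf.~\cite{DRSV}); we prove it for our kernel. Times $s\le1$ are dealt with by continuity. For an integer $j\ge1$, cover the range of $t$ by $Ce^j$ intervals of length $\ell_j$. For such an interval $I$ with left end point $t$, let $\omega$ be the maximum of $Y_s(t')-Y_j(t)$ over $t'\in I$ and $s\in[j,j+1]$. By the Dudley and Borell inequalities, $\omega$ has a Gaussian upper tail uniformly in $j$, under $\pr$ and hence under $\widetilde\pr$.

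Suppose that the level $-A$ is first reached at a time in $(j,j+1]$ and at a point of $I$. Then $z_s:=A+y_s(t)$ is positive for $s\le j$, and $z_j\le\omega$. By the reflection principle, $\widetilde\pr(\min_{s\le j}z_s>0,\,z_j\le x)\le CAx^2j^{-3/2}$. Using \eqref{tilt} and splitting according to whether $\omega\le(\ln j)/10$, we bound the total probability by
\[
Ce^{-\sqrt2A}\sum_{j\ge1}\bigl(Aj^{\sqrt2/10-3/2}\ln^2j+e^{-c\ln^2j}\bigr)\le C(1+A)e^{-\sqrt2A}.
\]

(c) Fix $\delta>0$ and $A$, and put $w:=3L^{1/5}+1$. By \eqref{osc}, with probability tending to one, each $Y_j$ with $L<j\le2L$ varies by at most $1$ over distances $\ell_j/L^2$. Suppose that this event and $\Omega_A$ occur, and that some $t$ has at least $\delta L$ of the indices in question, the last one being $j$. For large $L$, the nearest point $t'$ of an $(\ell_j/L^2)$-net then has $|y_i(t')|\le w$ for at least $\delta L$ integers $i\le j$, including $i=j$.

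From any starting point, a Brownian motion is in $[-w,w]$ at no more than $Cw\sqrt L$ of the integer times up to $2L$ on average. By the Markov property, it is there at $\delta L$ or more such times with probability at most $Ce^{-c\delta\sqrt L/w}$. The net has $CL^2e^j$ points. By \eqref{tilt}, the total probability is at most $CL^3\exp\{\sqrt2w-c\delta\sqrt L/w\}$, which tends to zero. It remains to let $A\to\infty$.
\end{proof}

\end{document}
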